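# On the Local Complexity of Linear Prediction: Slopes, Sparsity, and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade, Sridharan and Tewari bounded the Rademacher and Gaussian complexities of a linear class under a strongly convex constraint. When their bound is applied to a loss, every example is charged the largest slope of that loss. We prove a stronger theorem in which each predictor is charged only for the slopes it meets on the sample. The loss need not be Lipschitz, smooth or convex. The Lipschitz constant is replaced by an explicit norm of the vector of slopes, which involves only its $n/\log\log n$ largest entries. For Gaussian complexity, this norm gives the worst case up to absolute constants for every profile of slopes. The same holds for Rademacher complexity when the $\lceil\log n\rceil$ largest slopes are equal. In particular, the iterated logarithm is necessary. Corollaries include tight complexity bounds for linear classes with sparse predictions, risk bounds for non-Lipschitz losses, and soft margin bounds.

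## 1 Introduction

Many learning algorithms minimize an empirical loss over linear predictors, subject to a bound on a regularizer $F$:

$$\hat{\mathbf w}=\operatorname*{argmin}_{\mathbf w:\,F(\mathbf w)\le W_*^2}\ \frac1n\sum_{i=1}^n\ell(\langle \mathbf w,\mathbf x_i\rangle,y_i).$$

Suppose that $F\ge0$ is $\sigma$-strongly convex and that the inputs have norm at most $X$. The main theorem of Kakade et al. [2008] states that the Rademacher and Gaussian complexities of this linear class are at most

$$XW_*\sqrt{\frac{2}{\sigma n}}.\tag{1}$$

The contraction principle then bounds the complexity of the loss class by (1) times the Lipschitz constant of $\ell$.

Orthonormal inputs and the Euclidean regularizer attain (1) for Rademacher complexity, so the constant cannot be lowered. The bound is nevertheless wasteful for the predictors of most interest. A good classifier sits on the flat part of the hinge loss at most examples. For the exponential loss, the typical slope may be exponentially smaller than the largest one. This paper determines how the complexity depends on the slopes that actually occur.

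Earlier work treats parts of this question. Local Rademacher complexities [Bartlett et al., 2005] restrict the class, but their contraction step keeps the global Lipschitz constant. For smooth nonnegative losses, Srebro et al. [2010] combine Dudley's integral with $L_\infty$ covers. With covers such as those of Zhang [2002], that argument gives the root mean square slope times $\log^{3/2}n$.

Sharper results are known for squares and other powers. Rudelson [1999] and Guédon and Rudelson [2007] treat Euclidean and uniformly convex balls. For restricted isometries, Burstein et al. [2026] removed a logarithm from the bound of Haviv and Regev [2017], using entropic descent to control descriptions across amplitude levels. For a power, a coarse approximation of a prediction determines the size of the slope. This fails for the hinge loss, whose slope can change over an arbitrarily short distance.

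We make no regularity assumption on the slopes, and we allow every strongly convex regularizer. The results are as follows.

- **Complexity Bounds:** The Lipschitz constant can be replaced by an explicit norm $\Psi$ of the slopes. The theorem contains (1), including its constant.
- **Lower Bounds:** The norm $\Psi$ is optimal profile by profile. For example, replacing the largest slope by the empirical $L_q$ norm of the slopes costs a factor $\Theta(\sqrt{\log n})$ for $q=2$, and $\Theta((\log\log n)^{1/q})$ for each fixed $q>2$.
- **Sparse Predictions:** If every predictor vanishes on all but $s$ examples, then (1) improves by a factor of order $\min\{1,\sqrt{(s/n)\log(n\log n/s)}\}$.
- **Risk and Margin Bounds:** We obtain risk bounds with no Lipschitz or boundedness assumption on the loss. For the mean of the worst $p$-fraction of the margins, the factor $1/p$ given by contraction becomes $\sqrt{\log(e\log n/p)/p}$.

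The proof of the upper bound runs the duality argument of Kakade et al. along a tree of shrinking convex sets. An example receives more weight whenever its slope is found to be larger. The lower bound superimposes sparse random codes at many scales.

## 2 Preliminaries

Inputs lie in a normed space, and weight vectors lie in a convex subset $S$ of its dual. We assume that $F:S\to[0,\infty)$ is $\sigma$-strongly convex, meaning that for $\mathbf u,\mathbf v\in S$ and $\alpha\in[0,1]$,

$$F(\alpha\mathbf u+(1-\alpha)\mathbf v)\le\alpha F(\mathbf u)+(1-\alpha)F(\mathbf v)-\frac\sigma2\alpha(1-\alpha)\|\mathbf u-\mathbf v\|_*^2 .$$

For $X,W_*>0$, put $\mathcal W=\{\mathbf w\in S:F(\mathbf w)\le W_*^2\}$ and $\kappa=X^2W_*^2/\sigma$. Fix inputs with $\|\mathbf x_i\|\le X$ for $i\le n$, where $n\ge16$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\odot$ is the coordinatewise product.

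For a nonempty $T\subseteq\mathcal W$ and a map $f:T\to\mathbb R^n$, define

$$\mathcal R_n(f)=\frac1n\mathbb E\sup_{\mathbf w\in T}\langle\epsilon,f(\mathbf w)\rangle,\qquad \mathcal G_n(f)=\frac1n\mathbb E\sup_{\mathbf w\in T}\langle g,f(\mathbf w)\rangle,$$

where $\epsilon$ is a vector of independent fair signs and $g$ is standard Gaussian. Jensen's inequality gives $\mathcal R_n\le\sqrt{\pi/2}\,\mathcal G_n$. The typical choice is $f_i(\mathbf w)=\ell(\langle\mathbf w,\mathbf x_i\rangle,y_i)$.

We call $a:T\to[0,\infty)^n$ a *slope* for $f$ if, for all $i$ and all $\mathbf w,\mathbf v\in T$,

$$|f_i(\mathbf w)-f_i(\mathbf v)|\le\max\{a_i(\mathbf w),a_i(\mathbf v)\}\,|\langle\mathbf w-\mathbf v,\mathbf x_i\rangle|.\tag{2}$$

This is a form of the pointwise gradient of Hajłasz [1996].

Let $a_1^*\ge\dots\ge a_n^*$ be the sorted absolute values of $a\in\mathbb R^n$. Set $\Lambda=\log\log n\ge1$ and $m=\lceil n/\Lambda\rceil$, and define

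$$\Psi(a)=\left(\frac1n\sum_{i=1}^{m}(a_i^*)^2\,\log\frac{n\log n}{i}\right)^{1/2}.$$

Since $\Psi$ is a maximum of weighted Euclidean seminorms, it is a norm and is monotone in each $|a_i|$. The weights lie in $[\Lambda,2\log n]$, and their sum is at most $m\log(en\log n/m)\le4n$. Hence

$$\frac{\|a\|_2}{\sqrt n}\le\Psi(a)\le\min\left\{2\|a\|_\infty,\ \sqrt{2\log n}\,\frac{\|a\|_2}{\sqrt n}\right\}.\tag{3}$$

We use three standard facts.

- *Contraction* [Ledoux and Talagrand, 1991]. Composing each coordinate with an $L$-Lipschitz function multiplies $\mathcal R_n$ and $\mathcal G_n$ by at most $L$.
- *Sudakov–Fernique*, in the form given by Chatterjee [2005]. Let $U,V$ be centered Gaussian processes on a finite set, with $\mathbb E(U_w-U_v)^2\le\mathbb E(V_w-V_v)^2$ for all $w,v$. Then $\mathbb E\max_w(U_w-p_w)\le\mathbb E\max_w(V_w-p_w)$ for any numbers $p_w$.
- *Concentration* [Boucheron et al., 2013, Theorems 5.6 and 6.10]. A 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For a convex 1-Lipschitz function of $\epsilon$, the bound is $e^{-x^2/8}$.

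## 3 Local Complexities of Linear Function Classes

Write $a^{>L}$ for the vector with entries $a_i\mathbf 1[a_i>L]$.

**Theorem 1.** *(Complexity Bounds) Let $T\subseteq\mathcal W$, and let $a$ be a slope for $f:T\to\mathbb R^n$. For every $L\ge0$,*

$$\max\{\mathcal R_n(f),\mathcal G_n(f)\}\le XW_*\sqrt{\frac2{\sigma n}}\left(L+C\sup_{\mathbf w\in T}\Psi\big(a(\mathbf w)^{>L}\big)\right).$$

*In particular, both complexities are at most $C\sqrt{\kappa/n}\,\sup_{\mathbf w\in T}\Psi(a(\mathbf w))$.*

The examples with large slope may differ from one predictor to another. For this reason, contraction with a separate constant for each example does not give the theorem.

The next result shows that $\Psi$ is the right norm. Other values of $X,W_*,\sigma$ follow by rescaling.

**Theorem 2.** *(Lower Bounds) Let $n\ge16$ and $a_1\ge\dots\ge a_n\ge0$. There is an instance of Theorem 1 with $X=W_*=\sigma=1$, in which $a_i^*(\mathbf w)\le a_i$ for all $i$ and all $\mathbf w\in T$, and*

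$$\mathcal G_n(f)\ge c\,\Psi(a)/\sqrt n .$$

*If $a_1=a_{\lceil\log n\rceil}$, the same holds for $\mathcal R_n(f)$. If $a\in\{0,1\}^n$, one can take $f_i(\mathbf w)=\langle\mathbf w,\mathbf x_i\rangle$.*

Theorem 2 is proved in the appendix. Some special cases come before the proof of Theorem 1.

### 3.1 Examples

**(1) Lipschitz losses.** For an $L$-Lipschitz loss, take $a_i\equiv L$. Then $a^{>L}=0$, and Theorem 1 gives exactly $L$ times (1).

**(2) Sparse predictions.** Let $f_i(\mathbf w)=\phi_i(\langle\mathbf w,\mathbf x_i\rangle)$, where $\phi_i$ is 1-Lipschitz. Then $a_i(\mathbf w)=\mathbf 1[f_i(\mathbf w)\ne0]$ is a slope. A binary vector $a$ with $s$ ones satisfies

$$\Psi(a)^2\le\frac sn\log\frac{en\log n}{s}.\tag{4}$$

It also satisfies $\Psi(a)^2\ge\min\{1,(s/n)\log(n\log n/s)\}$. So, among classes in which each $f(\mathbf w)$ has at most $s$ nonzero entries, the largest possible Gaussian complexity has order

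$$\frac{XW_*}{\sqrt{\sigma n}}\ \min\left\{1,\ \sqrt{\frac sn\Big(\log\frac ns+\log\log n\Big)}\right\}.$$

The same holds for Rademacher complexity when $s\ge\log n$. The upper bound covers the hinge and ramp losses, and linear classes already attain it. In particular, predictors that each vanish on a $1-o(1)$ fraction of the sample can have complexity of the full order (1).

**(3) Convex losses.** If $\phi_i$ is convex, every difference quotient lies between the subgradients at its two endpoints. Hence $a_i(\mathbf w)=|\phi_i'(\langle\mathbf w,\mathbf x_i\rangle)|$ is a slope, for any choice of subgradients. Only derivatives at the predictions themselves enter the bound.

**(4) Moments of the slopes.** Suppose that $\frac1n\sum_i a_i(\mathbf w)^q\le1$ on $T$. For either complexity, the worst case has order

$$XW_*\sqrt{\frac{\log n}{\sigma n}}\quad(q=2),\qquad\qquad \frac{XW_*(\log\log n)^{1/q}}{\sqrt{\sigma n}}\quad(q>2),$$

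with constants depending only on $q$. The first upper bound follows from (3). The second follows from Hölder's inequality, because the $i$th weight in $\Psi$ is at most $2\Lambda+\log(m/i)$. For the lower bounds, apply Theorem 2 to multiples of binary vectors with $\lceil\log n\rceil$ and $m$ ones, respectively.

### 3.2 The Proof

Since $f(T)\subseteq\mathbb R^n$ is separable, monotone convergence lets us assume that $T$ is finite. Divide $F$ by $W_*^2$, and divide the $\mathbf x_i$ and $f$ by $\sqrt\kappa$. Write $t(\mathbf w)=(\langle\mathbf w,\mathbf x_i\rangle)_{i\le n}$. On $\operatorname{conv}T$ we now have $0\le F\le1$ and

$$F\Big(\frac{\mathbf u+\mathbf v}2\Big)\le\frac{F(\mathbf u)+F(\mathbf v)}2-\frac18\|t(\mathbf u)-t(\mathbf v)\|_\infty^2.\tag{5}$$

In particular, $\|t(\mathbf u)-t(\mathbf v)\|_\infty\le\sqrt8<4$.

For a nonempty $A\subseteq T$, define the restricted conjugate

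$$\Phi_A(z)=\sup_{\mathbf v\in\operatorname{conv}A}\{\langle z,t(\mathbf v)\rangle-F(\mathbf v)\},\qquad z\in\mathbb R^n.$$

By (5),

$$\Phi_A(z+y)+\Phi_A(z-y)-2\Phi_A(z)\le\sup_{d\ge0}\big(d\|y\|_1-d^2/4\big)=\|y\|_1^2.$$

So the convex function $\Phi_A$ is differentiable, and $s\mapsto\Phi_A(z+se_i)-s^2/2$ is concave. Therefore

$$\Phi_A(z+se_i)\le\Phi_A(z)+s\,\partial_i\Phi_A(z)+s^2/2.\tag{6}$$

We also use the classical Lipschitz truncation

$$f_i^\alpha(\mathbf w)=\min\{f_i(\mathbf v)+\alpha|t_i(\mathbf w)-t_i(\mathbf v)|:\ \mathbf v\in T,\ a_i(\mathbf v)\le\alpha\},$$

with $f_i^\alpha=0$ if there is no such $\mathbf v$. It is an $\alpha$-Lipschitz function of $t_i(\mathbf w)$. By (2), it agrees with $f_i$ wherever $a_i\le\alpha$.

The first lemma builds the tree. Put $\eta_j=4\cdot2^{-j}$ and $J=2+\lceil\frac12\log_2n\rceil$, so that $\eta_J\le n^{-1/2}$ and $J+1\le3\log n$. Call $u\in\mathbb R^n$ *$\eta$-small* if

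$$\#\{i:|u_i|>h\eta\}\le ne^{-h^2}\quad\text{for every integer }h\ge1.$$

For nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $T$, let $A_j(\mathbf w)$ be the cell of $\mathcal P_j$ containing $\mathbf w$. Cells at different depths are regarded as distinct.

The construction combines known ideas. Zhang [2002] builds covers by recording the updates of an online algorithm. Alon et al. [2021] make updates only on a random subsample. Control of several scales by descent is used by Burstein et al. [2026].

**Lemma 3.** *There are random nested partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots,\mathcal P_J$, with a center $c_A\in\mathbb R^n$ and a weight $\pi(A)>0$ for each cell, such that:*

1. *$t(\mathbf w)-c_A$ is $\eta_j$-small for $\mathbf w\in A\in\mathcal P_j$, and at the root $\|t(\mathbf w)-c_T\|_\infty\le\eta_0$;*
2. *$\sum_{A\in\mathcal P_j}\pi(A)\le1$ for each $j$;*
3. *for each $\mathbf w$, the quantity $\operatorname{len}(\mathbf w)=\sum_j\eta_j^2\log(1/\pi(A_j(\mathbf w)))$ has mean at most $20$.*

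*Proof.* At the root, take any $c_T\in t(T)$ and $\pi(T)=1$. Draw one infinite stream of independent uniform indices in $\{1,\dots,n\}$. For each $\mathbf w$, start at the beginning of this stream with $z=0$, and run stages $j=1,\dots,J$.

In stage $j$, repeat the following while $u=t(\mathbf w)-\nabla\Phi_T(z)$ is not $\eta_j$-small.

- Take the least $h$ that violates the definition.
- Read the stream onward until an index $i$ with $|u_i|>h\eta_j$ appears. Let $N$ be the number of entries read.
- Add $\operatorname{sign}(u_i)h\eta_je_i$ to $z$, and record the symbol $(h,\operatorname{sign}(u_i),N)$.

When the stage ends, record a stop symbol.

The potential $F(\mathbf w)+\Phi_T(z)-\langle z,t(\mathbf w)\rangle$ is nonnegative and starts at no more than $1$. By (6), an update lowers it by at least $h^2\eta_j^2/2$. So the procedure terminates almost surely, and over all stages together,

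$$\sum_{\text{updates}}h^2\eta_j^2\le2.\tag{7}$$

Let $\mathcal P_j$ group the predictors that have the same record through stage $j$. The record and the stream determine $z$, so we may set $c_A=\nabla\Phi_T(z)$. This gives the first claim.

Give the stop symbol probability $1/2$, and give $(h,\pm,N)$ probability $2^{-h}/(4N(N+1))$. These probabilities sum to one. Let $\pi(A)$ be their product over the record of $A$. Words ending at their $j$th stop form a prefix-free set, which gives the second claim.

Given the past, $N$ is geometric with mean at most $e^{h^2}$. The negative log probability of an update symbol therefore has conditional mean at most $(3+h)\log2+2h^2\le5h^2$. Using $\sum_{j\ge k}\eta_j^2\le\frac43\eta_k^2$ and (7),

$$\mathbb E\operatorname{len}(\mathbf w)\le\frac43\Big(10+\log2\sum_{k\ge1}\eta_k^2\Big)\le20.\qquad\square$$

The second lemma distributes the slopes over the tree. We cannot tell in advance at which depth a slope will be recognized. However, the recognized values at least double each time they change, so their total cost along a branch is comparable to the cost of the last one.

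**Lemma 4.** *Suppose $\Psi(a(\mathbf w))\le1$ on $T$, and fix a realization of the partitions of Lemma 3. There are vectors $b_A\in[0,\infty)^n$, positive numbers $r_A\ge\|b_A\|_2$, and a map $\tilde f:T\to\mathbb R^n$ with the following properties. Write $q_k(\mathbf w)=\sum_{j=k}^J\eta_jr_{A_j(\mathbf w)}$, with $q_{J+1}=0$.*

*(a) $\sum_jr_{A_j(\mathbf w)}^2\le Cn$ for all $\mathbf w$.*

*(b) $\|b_A\odot(t(\mathbf w)-c_A)\|_2\le C\eta_jr_A$ for $\mathbf w\in A\in\mathcal P_j$.*

*(c) $\|f(\mathbf w)-\tilde f(\mathbf w)\|_2\le C$ for all $\mathbf w$.*

*(d) If $k$ is the last depth at which $\mathbf w$ and $\mathbf v$ share a cell, then*

$$\|\tilde f(\mathbf w)-\tilde f(\mathbf v)\|_2^2\le C\Big(\sum_{j\le k}\|b_{A_j(\mathbf w)}\odot(t(\mathbf w)-t(\mathbf v))\|_2^2+q_{k+1}(\mathbf w)^2+q_{k+1}(\mathbf v)^2\Big).$$

*Proof.* If $\Psi(a)\le1$, then $i\Lambda(a_i^*)^2\le n$ for $i\le m$. Thus $a_m^*\le1$ and $a_i^*\le n/i$, which gives

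$$\sum_{i:\,a_i>1}a_i^2\log(a_i\log n)\le n.$$

Call the numbers $1,2,4,\dots$ *levels*. For a level $\alpha$, put $\theta(\alpha)=\lceil2\sqrt{\log(\alpha\log n)}\rceil$. Then

$$e^{-\theta(\alpha)^2}\le(\alpha\log n)^{-4},\qquad\theta(\alpha)^2\le9\log(\alpha\log n).$$

Round every $a_i(\mathbf w)$ up to a level, and define the truncations using these rounded slopes. Condition (2) still holds, and $\sum_{i:a_i\ge2}a_i^2\theta(a_i)^2\le Cn$.

Let $\bar a_i=\bar a_i(\mathbf w)$ be the least level $\alpha\ge a_i(\mathbf w)$ such that

$$|t_i(\mathbf w)-c_{A_j(\mathbf w),i}|\le\theta(\alpha)\eta_j\quad\text{for all }j.$$

If $\bar a_i=\alpha>a_i(\mathbf w)$, this condition fails at level $\alpha/2$. By smallness, that happens for at most $(J+1)n(\frac\alpha2\log n)^{-4}$ indices $i$. Summing over levels,

$$\sum_{i:\,\bar a_i\ge2}\bar a_i^2\,\theta(\bar a_i)^2\le Cn.\tag{8}$$

*Construction.* Say that a cell $A\in\mathcal P_j$ *certifies* level $\alpha$ at $i$ if every $\mathbf v\in T$ with $|t_i(\mathbf v)-c_{A,i}|\le\theta(\alpha)\eta_j$ has $a_i(\mathbf v)\ge\alpha$. Level $1$ is always certified. Let $\alpha_{A,i}$ be the largest level certified at $i$ by $A$ or by an ancestor of $A$. Testing with $\mathbf v=\mathbf w$ shows that

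$$\alpha_{A,i}\le\bar a_i(\mathbf w)\quad\text{for all }\mathbf w\in A.\tag{9}$$

The cell $A$ does not certify $2\alpha_{A,i}$. Hence there is a *witness* $\mathbf v\in T$ with

$$a_i(\mathbf v)\le\alpha_{A,i},\qquad|t_i(\mathbf v)-c_{A,i}|\le\theta(2\alpha_{A,i})\eta_j.\tag{10}$$

At the root, put $b_T=\alpha_T$ and $r_T=\|b_T\|_2$. For a cell $A$ with parent $A^-$, put

$$b_{A,i}=\alpha_{A,i}\mathbf 1[\alpha_{A,i}>\alpha_{A^-,i}],\qquad r_A^2=\frac n{\log n}+\sum_{i:\,b_{A,i}>0}b_{A,i}^2\theta(b_{A,i})^2.$$

Let $f^A$ be the map with coordinates $f_i^{\alpha_{A,i}}$, and set $\tilde f(\mathbf w)=f^{A_J(\mathbf w)}(\mathbf w)$.

*Proof of (a).* Fix $\mathbf w$ and $i$. By (9), the nonzero values of $b_{A_j(\mathbf w),i}$ for $j\ge1$ are distinct levels between $2$ and $\bar a_i$. Their total contribution is at most $\frac43\bar a_i^2\theta(\bar a_i)^2\mathbf 1[\bar a_i\ge2]$. Also $r_T^2\le\sum_i\bar a_i^2$. Now apply (8) and $J\le3\log n$.

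*Proof of (b).* At the root, use $\|t(\mathbf w)-c_T\|_\infty\le\eta_0$. For other cells, let $u$ be any $\eta$-small vector. For each level $\alpha$,

$$\sum_iu_i^2\,\mathbf 1[|u_i|>\theta(\alpha)\eta]\le\eta^2n\sum_{h\ge\theta(\alpha)}(h+1)^2e^{-h^2}\le\frac{C\eta^2n}{(\alpha\log n)^3}.$$

Split the indices with $b_{A,i}>0$ according to whether $|u_i|\le\theta(b_{A,i})\eta$. This gives

$$\|b_A\odot u\|_2^2\le\eta^2r_A^2+\sum_{\text{levels }\alpha}\alpha^2\frac{C\eta^2n}{(\alpha\log n)^3}\le C\eta^2r_A^2,\tag{11}$$

and (b) follows.

*Proof of (c).* Let $A=A_J(\mathbf w)$. If $f_i(\mathbf w)\ne\tilde f_i(\mathbf w)$, then $2\le2\alpha_{A,i}\le a_i(\mathbf w)\le\bar a_i$. The functions $f_i$ and $f^A_i$ agree at the witness $\mathbf v$ of (10), and $|t_i(\mathbf w)-t_i(\mathbf v)|\le2\theta(\bar a_i)\eta_J$. Hence

$$|f_i(\mathbf w)-\tilde f_i(\mathbf w)|\le4\bar a_i\theta(\bar a_i)\eta_J.$$

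Now use (8) and $\eta_J^2\le1/n$.

*Proof of (d).* Let $\mathbf w\in A\in\mathcal P_j$ with $j\ge1$. The function $f_i^A-f_i^{A^-}$ is zero if $b_{A,i}=0$. Otherwise it is $2b_{A,i}$-Lipschitz in $t_i$ and vanishes at the witness for $A^-$. In that case $2\alpha_{A^-,i}\le b_{A,i}$, so

$$|f_i^A(\mathbf w)-f_i^{A^-}(\mathbf w)|\le2b_{A,i}\big(\theta(b_{A,i})\eta_{j-1}+|t_i(\mathbf w)-c_{A^-,i}|\big).$$

By (11), $\|f^A(\mathbf w)-f^{A^-}(\mathbf w)\|_2\le C\eta_jr_A$. Telescoping from the last common cell $A_k$ of $\mathbf w$ and $\mathbf v$ gives

$$\|\tilde f(\mathbf w)-\tilde f(\mathbf v)\|_2\le\|\alpha_{A_k}\odot(t(\mathbf w)-t(\mathbf v))\|_2+Cq_{k+1}(\mathbf w)+Cq_{k+1}(\mathbf v).$$

Finally, $\alpha_{A_k,i}^2\le\sum_{j\le k}b_{A_j(\mathbf w),i}^2$. $\square$

The third lemma is a branching version of Lemma 2 of Kakade et al. [2008]. The use of a functional that decreases as cells shrink follows Talagrand's partitioning schemes; see Talagrand [2014] and van Handel [2018].

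**Lemma 5.** *In the setting of Lemma 4, give each cell an independent standard Gaussian vector $g_A\in\mathbb R^n$, and put*

$$Z_{\mathbf w}=\sum_{j=0}^J\big\langle b_{A_j(\mathbf w)}\odot g_{A_j(\mathbf w)},\ t(\mathbf w)-c_{A_j(\mathbf w)}\big\rangle.$$

*There are functions $\xi_A$ of these vectors, with $\mathbb Ee^{\xi_A^2/4}\le2$, such that for all $\mathbf w$,*

$$Z_{\mathbf w}\le C\sqrt n\Big(1+\sum_j\eta_j^2\xi_{A_j(\mathbf w)}^2\Big).$$

*Proof.* Let $z_A=b_A\odot g_A/\sqrt n$, and let $s_A$ be the sum of $z_{A'}$ over the strict ancestors $A'$ of $A$. Define

$$D_A=\Phi_A(s_A+z_A)-\Phi_A(s_A)-\langle z_A,c_A\rangle.$$

Along the branch $A_j=A_j(\mathbf w)$ we have $\Phi_{A_{j+1}}\le\Phi_{A_j}$. Since $\Phi_T(0)\le0$ and $F(\mathbf w)\le1$, telescoping gives

$$\sum_jD_{A_j}\ge\Phi_{A_J}\Big(\sum_jz_{A_j}\Big)-\sum_j\langle z_{A_j},c_{A_j}\rangle\ge\frac{Z_{\mathbf w}}{\sqrt n}-1.$$

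Fix $A\in\mathcal P_j$ and condition on $s_A$. Applying (6) one coordinate at a time gives $\mathbb E[D_A\mid s_A]\le r_A^2/(2n)$.

As a function of $g_A$, the variable $D_A$ is a supremum of affine functions with gradients $b_A\odot(t(\mathbf v)-c_A)/\sqrt n$, for $\mathbf v\in\operatorname{conv}A$. By (b) and convexity of the norm, it is Lipschitz with constant $\lambda_A=C\eta_jr_A/\sqrt n$. Set

$$\xi_A=(D_A-\mathbb E[D_A\mid s_A])_+/\lambda_A.$$

Gaussian concentration gives $\Pr(\xi_A>x)\le e^{-x^2/2}$, and so $\mathbb Ee^{\xi_A^2/4}\le2$. We have shown that

$$Z_{\mathbf w}\le\sqrt n+\frac1{2\sqrt n}\sum_jr_{A_j}^2+C\sum_j\eta_jr_{A_j}\xi_{A_j}.$$

The lemma follows from (a), Cauchy–Schwarz and $\sqrt x\le1+x$. $\square$

*Proof of Theorem 1.* First take $L=0$, and let $\rho=\max_{\mathbf w}\Psi(a(\mathbf w))$. If $\rho=0$, then $f$ is constant. Otherwise divide $f$ and $a$ by $\rho$. It suffices to show that $\mathbb E\max_{\mathbf w}\langle g,f(\mathbf w)\rangle\le C\sqrt n$.

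Fix the partitions. Give each cell a further independent standard Gaussian scalar $\gamma_A$, and put

$$Y_{\mathbf w}=\sum_k\gamma_{A_k(\mathbf w)}q_k(\mathbf w)=\sum_jr_{A_j(\mathbf w)}\sum_{k\le j}2^{-(j-k)}\eta_k\gamma_{A_k(\mathbf w)}.$$

By (a), Cauchy–Schwarz and Young's convolution inequality,

$$Y_{\mathbf w}\le C\sqrt n\Big(\sum_k\eta_k^2\gamma_{A_k(\mathbf w)}^2\Big)^{1/2}.$$

Let $U_j=\log\sum_{A\in\mathcal P_j}\pi(A)e^{(\xi_A^2+\gamma_A^2)/4}$. Jensen's inequality gives $\mathbb EU_j\le\log(2\sqrt2)$. Every $A\in\mathcal P_j$ satisfies $\xi_A^2+\gamma_A^2\le4\log(1/\pi(A))+4U_j$. Together with Lemma 5, this gives

$$Z_{\mathbf w}+Y_{\mathbf w}\le C\sqrt n\Big(1+4\operatorname{len}(\mathbf w)+4\sum_j\eta_j^2U_j\Big).\tag{12}$$

Suppose that $\mathbf w$ and $\mathbf v$ last share a cell at depth $k$. Keeping only the variance contributed by the shared $g_A$ and by the $\gamma_A$ at depth $k+1$, we get

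$$\mathbb E(Z_{\mathbf w}-Z_{\mathbf v})^2\ge\sum_{j\le k}\|b_{A_j(\mathbf w)}\odot(t(\mathbf w)-t(\mathbf v))\|_2^2,$$

$$\mathbb E(Y_{\mathbf w}-Y_{\mathbf v})^2\ge q_{k+1}(\mathbf w)^2+q_{k+1}(\mathbf v)^2.$$

The processes $Z$ and $Y$ are independent. So by (d), the increments of $\langle g,\tilde f(\mathbf w)\rangle$ are dominated by those of $C(Z_{\mathbf w}+Y_{\mathbf w})$. Sudakov–Fernique, (12) and (c) now give, for an absolute constant $C_1$,

$$\mathbb E_g\max_{\mathbf w}\big[\langle g,f(\mathbf w)\rangle-C_1\sqrt n\operatorname{len}(\mathbf w)\big]\le C\sqrt n.$$

Evaluate the bracket at a maximizer $\hat{\mathbf w}(g)$ of $\langle g,f(\cdot)\rangle$, and average over the partitions. The maximizer is independent of the partitions, so $\mathbb E\operatorname{len}(\hat{\mathbf w})\le20$. This proves the case $L=0$.

For general $L$, write $f=f^L+(f-f^L)$, truncating with the original slopes. Contraction and (1) bound the complexity of $f^L$. The function $f_i-f_i^L$ vanishes where $a_i\le L$, so $2a^{>L}$ is a slope for $f-f^L$. Apply the case already proved to this difference. $\square$

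## 4 Corollaries

In Sections 4.1 and 4.2, the sample is i.i.d., with $\|\mathbf x\|\le X$ and $|\langle\mathbf w,\mathbf x\rangle|\le B$ for all $\mathbf w\in\mathcal W$. We assume that losses are integrable and that the usual measurability conditions hold [Pollard, 1984, Appendix C].

### 4.1 Risk Bounds

Suppose that, for some function $\lambda\ge0$,

$$|\ell(s,y)-\ell(t,y)|\le\max\{\lambda(s,y),\lambda(t,y)\}\,|s-t|.$$

For a convex loss we may take $\lambda=|\ell'|$. Put $a_i(\mathbf w)=\lambda(\langle\mathbf w,\mathbf x_i\rangle,y_i)$, and define

$$\hat\Psi(\mathbf w)=\Psi(a(\mathbf w)),\qquad\bar\Psi(\mathbf w)=\big(\mathbb E\hat\Psi(\mathbf w)^2\big)^{1/2}.$$

Let $\mathcal L$ and $\hat{\mathcal L}$ be the expected and empirical losses.

**Corollary 6.** *Fix $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\mathbf w,\mathbf v\in\mathcal W$ at which both $\hat\Psi$ and $\bar\Psi$ are at most $\rho$ satisfy*

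$$\mathcal L(\mathbf w)-\mathcal L(\mathbf v)\le\hat{\mathcal L}(\mathbf w)-\hat{\mathcal L}(\mathbf v)+C\rho\,\frac{\sqrt\kappa+B\sqrt{\log(2/\delta)}}{\sqrt n}.$$

The proof is in the appendix. For an $L_\ell$-Lipschitz loss, the choice $\rho=2L_\ell$ covers all of $\mathcal W$ and gives the rate in Corollary 4 of Kakade et al. [2008]. A union bound over dyadic values of $\rho$ lets the bound adapt to the predictors.

### 4.2 Margin Bounds

Let $y\in\{-1,1\}$ and $p\in(0,1]$. The *soft margin* of $\mathbf w$ is the mean of the lowest $p$-fraction of its margins:

$$M_p(\mathbf w)=\max_{|\nu|\le B}\Big\{\nu-\frac1p\mathbb E\big(\nu-y\langle\mathbf w,\mathbf x\rangle\big)_+\Big\}.$$

Up to sign, this is the conditional value at risk [Rockafellar and Uryasev, 2000]. Let $\hat M_p$ be its empirical version. Contraction and (1) give a uniform error of order $(\sqrt\kappa+B)/(p\sqrt n)$. Theorem 1 improves the dependence on $p$, with no assumption on the density of the margins.

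**Corollary 7.** *With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$,*

$$|M_p(\mathbf w)-\hat M_p(\mathbf w)|\le C\Big(\sqrt\kappa+B\sqrt{\log(2/\delta)}\Big)\sqrt{\frac{\log(e/p)+\log\log n}{pn}}.$$

The proof is in the appendix.

### 4.3 Covering Number Bounds

Let $\mathcal N_2$ denote covering numbers in the norm $\|\cdot\|_2/\sqrt n$. Sudakov's minoration [Ledoux and Talagrand, 1991, Theorem 3.18] gives $\varepsilon^2\log\mathcal N_2(f(T),\varepsilon)\le Cn\,\mathcal G_n(f)^2$. The following is therefore immediate.

**Corollary 8.** *In the setting of Theorem 1, if $\Psi(a(\mathbf w))\le\rho$ on $T$, then for all $\varepsilon>0$,*

$$\log\mathcal N_2(f(T),\varepsilon)\le\frac{C\rho^2X^2W_*^2}{\sigma\varepsilon^2}.$$

## 5 Discussion: Relations to Adaptive Regret Bounds

Kakade et al. [2008] observed that (1) coincides with the average regret bound of mirror descent. Regret bounds also have a slope-sensitive form. For convex losses, adaptive step sizes give average regret $O(\sqrt{\kappa/n}\cdot\|a\|_2/\sqrt n)$, where $a$ lists the slopes met by the iterates [Orabona and Pál, 2018].

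Theorems 1 and 2 show that the corresponding formula for uniform complexity has $\Psi(a)$ in place of $\|a\|_2/\sqrt n$. The two formulas agree up to constants when all slopes are equal. For a binary profile with a fraction $p\le1/\log\log n$ of ones, they differ by a factor of order $\sqrt{\log(1/p)+\log\log n}$.

We have not optimized the constants $c$ and $C$. The regularizer that forces the term $\log\log n$ is specially constructed, and we do not determine whether this term is needed for the Euclidean or entropic regularizer.

## Appendix

We first prepare the proof of Theorem 2. Call a finite set $V\subset\mathbb R^N$ *admissible* if there is a function $F:\operatorname{conv}V\to[0,1]$ that is 1-strongly convex with respect to $\|\cdot\|_\infty$. With inputs $e_i$ in the $\ell_1$ norm, this is the setting of Theorem 1 with $X=W_*=\sigma=1$. Write

$$R(V)=\mathbb E\max_{v\in V}\langle\epsilon,v\rangle,\qquad G(V)=\mathbb E\max_{v\in V}\langle g,v\rangle.$$

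A *sign process* is a sequence $(i_s,\epsilon_s)$ adapted to a filtration. The index $i_s\in\{1,\dots,N\}$ is predictable, and $\epsilon_s$ is a fair sign independent of the past. Define

$$\operatorname{Seq}_H(V)=\sup\ \mathbb E\max_{v\in V}\sum_{s\le H}\epsilon_sv_{i_s},$$

where the supremum is over sign processes. By backward induction, it suffices to consider indices determined by the previous signs.

Alon et al. [2021] proved that the indicators of a set family of Littlestone dimension $d$ satisfy, for every $H$,

$$\operatorname{Seq}_H\le C\sqrt{dH}.\tag{13}$$

Here $d$ is the largest depth of a complete binary tree of membership queries in which every path of answers is realized by a member of the family.

We also need to handle a random number of steps. If $\chi_s\in\{0,1\}$ is predictable and $\mathbb E\sum_s\chi_s\le H$ for an integer $H\ge1$, then

$$\mathbb E\max_{v\in V}\sum_s\chi_s\epsilon_sv_{i_s}\le2\operatorname{Seq}_H(V).\tag{14}$$

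To see this, list the selected steps in order, and continue with fresh signs after they run out. This is again a sign process, and the number $\tau$ of selected steps is a stopping time for it. The maximum over $V$ of the partial sums is a submartingale with bounded increments. We may therefore round $\tau$ up to a multiple of $H$ without decreasing the expectation. Each block of $H$ steps that is started contributes at most $\operatorname{Seq}_H(V)$ in conditional mean. Since $\mathbb E\lceil\tau/H\rceil\le2$, (14) follows.

The next lemma is a version of the construction of Pisier [1975].

**Lemma 9.** *If $\operatorname{Seq}_H(V)\le\sqrt{\zeta H}$ for all large $H$, then $V/\sqrt{2\zeta}$ is admissible.*

*Proof.* Consider a finite martingale $M_s=M_{s-1}+\epsilon_sv_s$ in $\operatorname{conv}V$, where $v_s$ is determined by the previous signs. Let $\mathcal E=\mathbb E\sum_s\|v_s\|_\infty^2$, and suppose $\mathcal E>0$. After relabeling signs, we can choose predictable indices $i_s$ with $v_{s,i_s}=\|v_s\|_\infty$.

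Let $k_s=\lfloor p\|v_s\|_\infty\rfloor+1$, with $p$ large. Generate $\epsilon_s$ as the exit side of a simple random walk, run at index $i_s$ until it reaches $\pm k_s$. The total expected duration is $\mathbb E\sum_sk_s^2$. Let $M$ be the final value of the martingale. Orthogonality of martingale differences and (14) give

$$\mathbb E\sum_sk_s\|v_s\|_\infty=\mathbb E\Big\langle M,\sum_s\epsilon_sk_se_{i_s}\Big\rangle\le2\sqrt{\zeta\Big(1+\mathbb E\sum_sk_s^2\Big)}.$$

Dividing by $p$ and letting $p\to\infty$ gives $\mathcal E\le4\zeta$.

Let $U(u)\in[0,4\zeta]$ be the supremum of $\mathcal E$ over such martingales started at $u$. Joining two martingales by an initial step shows that

$$U\Big(\frac{u+v}2\Big)\ge\frac{U(u)+U(v)}2+\frac14\|u-v\|_\infty^2.$$

Put $F=2\zeta-U/2$, which takes values in $[0,2\zeta]$. For fixed $u,v$, the function

$$e(\alpha)=F(\alpha u+(1-\alpha)v)-\alpha F(u)-(1-\alpha)F(v)+\tfrac12\alpha(1-\alpha)\|u-v\|_\infty^2$$

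is bounded and midpoint convex on $[0,1]$, and it vanishes at both endpoints. Every $\alpha$ is the midpoint of an endpoint and a point of $[0,1]$. So $\sup e\le\frac12\sup e$, and hence $e\le0$. Thus $F$ is 1-strongly convex, and $u\mapsto F(\sqrt{2\zeta}\,u)/(2\zeta)$ is the required function. $\square$

**Lemma 10.** *For all large $N$, there is an admissible $V\subset\mathbb R^N$ with $R(V)\ge c\sqrt N$ whose elements each have at most $5N/\log\log N$ nonzero entries.*

*Proof.* Set

$$K=\lfloor\sqrt{\log N}\rfloor,\qquad\beta=\frac1{K\log K},\qquad Q=\lceil\log^2N\rceil,\qquad D_k=Q^{2k}\quad(1\le k\le K).$$

Then $D_KQ=N^{o(1)}$ and $\beta Q/\log N\to\infty$.

*One scale.* Fix $D=D_k$, and let $d=\lceil2D/\log_2(1/\beta)\rceil\le D$. We claim that there is a list $\mathcal I_k$ of $2^D$ subsets of $\{1,\dots,N\}$, identified with their indicators, such that:

(i) every member has size at most $2\beta N$;

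(ii) no $d$ distinct points are all contained in each of $Q$ members;

(iii) any $Q$ members and any $DQ$ distinct points have at most $2\beta DQ^2$ incidences;

(iv) $R(\mathcal I_k)\ge c\sqrt{\beta ND}$.

Put each point in each member independently with probability $\beta$. By Chernoff and union bounds, (i), (ii) and (iii) fail with probabilities at most

$$2^De^{-\beta N/3},\qquad N^d2^{DQ}\beta^{dQ}\le(N2^{-Q})^D,\qquad(2N)^{DQ}e^{-\beta DQ^2/3}.$$

For large $N$, these sum to at most $1/N$.

For (iv), fix $\epsilon$ and consider the independent centered variables $\sum_i\epsilon_i(\mathbf 1_I(i)-\beta)$, one for each member $I$. Split the points into $\lfloor D/2\rfloor$ blocks, each of size at least $N/D$. Since $\beta N/D\to\infty$, the Berry–Esseen theorem shows that each block sum exceeds half its standard deviation with probability at least $1/4$. So each variable exceeds $c\sqrt{\beta ND}$ with probability at least $2^{-D}$. Their expected maximum is therefore at least

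$$(1-1/e)\,c\sqrt{\beta ND}-\sqrt{\beta N}.$$

Averaging over $\epsilon$ removes the centering, and gives $\mathbb ER(\mathcal I_k)\ge c\sqrt{\beta ND}$ with a smaller $c$. Since $R(\mathcal I_k)\le N$, lists violating (i)–(iii) contribute at most $1$ to this mean. The claim follows.

The Littlestone dimension of $\mathcal I_k$ is at most $d+\log_2Q\le CD/\log K$. Indeed, in a realized tree, the first $d$ queries on the all-yes path are distinct. By (ii), fewer than $Q$ members remain to realize the subtree below them.

*All scales.* Let

$$V_0=\Big\{\sum_{k=1}^KD_k^{-1/2}\mathbf 1_{I_k}:\ I_k\in\mathcal I_k\Big\}.$$

By (i), its elements have at most $2N/\log K\le5N/\log\log N$ nonzero entries. By (iv), $R(V_0)\ge c\sqrt{NK/\log K}$. In view of Lemma 9, it remains to prove that

$$\operatorname{Seq}_H(V_0)\le C\sqrt{HK/\log K}\qquad\text{for }H\ge K.\tag{15}$$

Fix a sign process of length $H$, and let $n_s=\#\{s'\le s:i_{s'}=i_s\}$. For the scale $D=D_k$, call step $s$

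- *early* if $n_s\le H/(DQ)$,
- *late* if $n_s>HQ/D$,
- *middle* otherwise.

These labels are predictable. Because $D_{k+1}=Q^2D_k$, each step is middle for at most one scale. We bound $\mathbb E\max_{I\in\mathcal I_k}\sum_s\epsilon_s\mathbf 1_I(i_s)$ separately over the three kinds of steps.

*Late steps.* At most $D/Q$ points receive late steps. Order them by their first late step, and let $S_l$ be the sum of the late signs at the $l$th such point, or zero if there is none. The coefficients of these signs are predictable, so $\sum_l\mathbb ES_l^2\le H$. The contribution is at most

$$\sum_l\mathbb E|S_l|\le\sqrt{DH/Q}\le\sqrt{\beta DH}.$$

*Early steps.* Each point receives at most $H/(DQ)$ early steps, and there are at most $H$ in total. Fix $Q$ members. Their total number of early visits is at most $H/(DQ)$ times their number of incidences with the $DQ$ points that they cover most often. By (iii), this is at most $2\beta QH$. Hence, on every path, fewer than $Q$ members receive more than $2\beta H$ early visits.

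Split each member's sum into its first $\lfloor2\beta H\rfloor$ early visits and the remainder. The first parts are $2^D$ martingale sums, each with at most $2\beta H$ nonzero steps. The exponential moment bound shows that their expected maximum is at most $C\sqrt{\beta DH}$.

Order the remainders by their starting times, breaking ties by position in the list. The $l$th remainder again has predictable coefficients in $\{0,1\}$. There are fewer than $Q$ remainders, so their expected maximum, with zero included, is at most $\sqrt{2H\log Q}\le C\sqrt{\beta DH}$.

*Middle steps.* Let $h_k$ be the expected number of middle steps at scale $k$, so that $\sum_kh_k\le H$. By (13) and (14), their contribution is at most $C\sqrt{D(h_k+1)/\log K}$.

Multiply the three bounds by $D_k^{-1/2}$ and sum over $k$. The result is at most

$$CK\sqrt{\beta H}+C\sum_k\sqrt{\frac{h_k+1}{\log K}}\le C\sqrt{\frac{HK}{\log K}}+C\sqrt{\frac{K(H+K)}{\log K}}.$$

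This proves (15). $\square$

**Lemma 11.** *Let $s\ge1$ and $Q=\lfloor N/s\rfloor\ge2$. There are admissible sets $V,V'$ of $s$-sparse vectors in $\mathbb R^N$ with*

$$G(V)\ge c\sqrt{s\log Q},\qquad R(V')\ge c\sqrt{s\min\{s,\log Q\}}.$$

*Proof.* For an integer $1\le p\le s$, form $d=\lfloor s/p\rfloor$ disjoint groups, each consisting of $Q$ disjoint blocks of $p$ coordinates. Take the vectors that equal $d^{-1/2}$ on at most one block per group and vanish elsewhere. Their convex combinations are constant on blocks, so $F(u)=\|u\|_2^2/(2p)$ shows that this set is admissible.

For $V$, take $p=1$. Then $G(V)\ge\sqrt s\,\mathbb E\max_{l\le Q}g_l\ge c\sqrt{s\log Q}$.

For $V'$, take $p=\min\{s,\lfloor\log_2Q\rfloor\}$. Each group has an all-positive block with probability at least $1-1/e$. Hence $R(V')\ge cp\sqrt d\ge c\sqrt{sp}$. $\square$

*Proof of Theorem 2.* We may assume $a_1>0$. We take $\mathbf x_i=e_i$ and $f_i(\mathbf w)=\mu_iw_i$ for multipliers $\mu_i\ge0$, with slopes $\mu_i\mathbf 1[w_i\ne0]$. For $n$ below any absolute constant, the set $T=\{0,e_1\}$ with $\mu_1=a_1$ suffices, by (3). So assume that $n$ is large.

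Put $\omega_s=\log(n\log n/s)$, and let $s$ range over the powers of two in $[1,m]$. Then

$$n\Psi(a)^2\le\sum_sa_s^2\,s\,\omega_s.\tag{16}$$

Reserve a separate block of $N_s=\lfloor\frac n4\sqrt{s/m}\rfloor$ coordinates for each $s$. These sizes sum to at most $n$, and

$$N_s/s\ge\frac{n}{8\sqrt{sm}}\ge\max\{\sqrt{n/s},\ \Lambda/16\}.$$

Block $s$ carries an admissible set $V_s$ of $\lceil s/2\rceil$-sparse vectors with $G(V_s)^2\ge cs\omega_s$. There are two cases.

- If $s\le n/\log n$, then $\omega_s\le2\log(n/s)$, and Lemma 11 applies.
- Otherwise $\omega_s\le2\Lambda$. Apply Lemma 10 on $N=\lfloor s\Lambda/20\rfloor\le N_s$ coordinates. Since $\log\log N\ge\Lambda/2$, the sparsity is at most $s/2$.

When $s\ge\frac12\log n$, the same lemmas also allow us to arrange $R(V_s)^2\ge cs\omega_s$.

Discard the blocks with $a_s=0$. Choose $\lambda_s>0$ with $\sum_s\lambda_s^2=1$. Let $T$ be the product of the sets $\lambda_sV_s$, with zeros in unused coordinates. If $F_s$ is the regularizer for $V_s$, then $\sum_s\lambda_s^2F_s(\mathbf w^{(s)}/\lambda_s)$ shows that $T$ is admissible.

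Set $\mu_i=a_s$ on block $s$. The nonzero slopes from this block can be assigned to the $\lceil s/2\rceil$ ranks $i\in(s/2,s]$, where $a_s\le a_i$. Hence $a_i^*(\mathbf w)\le a_i$ for all $i$.

Finally, $n\mathcal G_n(f)=\sum_s\lambda_sa_sG(V_s)$. Taking $\lambda_s$ proportional to $a_sG(V_s)$ and using (16),

$$n\mathcal G_n(f)=\Big(\sum_sa_s^2G(V_s)^2\Big)^{1/2}\ge c\sqrt n\,\Psi(a).$$

Suppose now that $a_1=a_{\lceil\log n\rceil}$, and let $s_0$ be the largest power of two not exceeding $\log n$. The terms of (16) with $s<s_0$ sum to at most twice the term $s_0$. We can therefore discard them and repeat the argument with $R$ in place of $G$.

If $a$ is binary, every multiplier used equals $1$, so $f(\mathbf w)=\mathbf w$. $\square$

*Proof of Corollary 6.* Let $\varepsilon$ be the claimed error term. Write $\Delta=\mathcal L(\mathbf w)-\mathcal L(\mathbf v)$, and let $\hat\Delta$ be its empirical version. Primes refer to an independent second sample.

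Suppose that the first sample has a violating pair, and fix one. By (3), the difference of the two losses has second moment at most $8B^2\rho^2$. By the inequalities of Chebyshev and Markov, with conditional probability at least $2/3$,

$$\hat\Delta'\ge\Delta-9B\rho/\sqrt n,\qquad\hat\Psi'(\mathbf w)\le3\rho,\qquad\hat\Psi'(\mathbf v)\le3\rho.$$

In that event, $\hat\Delta'-\hat\Delta>\varepsilon-9B\rho/\sqrt n$, and both predictors lie in

$$T=\{\mathbf u\in\mathcal W:\Psi(a(\mathbf u)+a'(\mathbf u))\le4\rho\}.$$

The set $T$ is unchanged when corresponding examples of the two samples are swapped. Let $f,f'$ be the two loss vectors. Swapping at random shows that the failure probability is at most $\frac32\Pr(V>\varepsilon-9B\rho/\sqrt n)$, where

$$V=\frac1n\sup_{\mathbf w,\mathbf v\in T}\big\langle\epsilon,\ f'(\mathbf w)-f'(\mathbf v)-f(\mathbf w)+f(\mathbf v)\big\rangle.$$

Condition on both samples, with $T$ nonempty. Four applications of Theorem 1 give $\mathbb E_\epsilon V\le C\rho\sqrt{\kappa/n}$. The function $V$ is convex in $\epsilon$, and by (2) and (3) it is Lipschitz with constant $CB\rho/\sqrt n$. Concentration completes the proof. $\square$

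*Proof of Corollary 7.* Regard $(\mathbf w,\nu)\in\mathcal W\times[-B,B]$ as a predictor acting on $(-y\mathbf x,1)$. The regularizer $F(\mathbf w)/W_*^2+\nu^2/B^2$ is at most $2$. It is 1-strongly convex for the norm $(\sigma\|\mathbf w\|_*^2/W_*^2+\nu^2/B^2)^{1/2}$. In the corresponding dual norm, the inputs have squared norm at most $\kappa+B^2$.

Use the loss $(\nu-y\langle\mathbf w,\mathbf x\rangle)_+$, with slope $\mathbf 1[y\langle\mathbf w,\mathbf x\rangle<\nu]$. Both vanish at $\nu=-B$. For a given $\mathbf w$, let $P(\nu)=\Pr(y\langle\mathbf w,\mathbf x\rangle<\nu)$, and let $\hat P$ be its empirical version. The expected loss is $\int_{-B}^\nu P$.

The function $q\log(e\log n/q)$ is increasing and concave on $[0,1]$. So, by (4) and Jensen's inequality, if $P(\nu)$ and $\hat P(\nu)$ are at most $2^kp$, then $\hat\Psi^2$ and $\bar\Psi^2$ are at most $2^kp\log(e\log n/p)$.

For each $k\ge1$, apply Corollary 6 with failure probability $2^{-k}\delta$, comparing $(\mathbf w,\nu)$ with $(\mathbf w,-B)$ in both orders. With probability at least $1-\delta$, for all $\mathbf w,\nu,k$,

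$$\max\{P(\nu),\hat P(\nu)\}\le2^kp\quad\Longrightarrow\quad\Big|\int_{-B}^\nu(P-\hat P)\Big|\le\sqrt{k2^k}\,p\,\varepsilon,\tag{17}$$

where $\varepsilon$ has the form of the claimed bound.

Let $\hat\nu$ be the largest $\nu\le B$ with $\hat P(\nu)\le p$. It attains the maximum defining $\hat M_p$. Let $\nu_k$ be the largest $\nu\le\hat\nu$ with $P(\nu)\le2^kp$. These points exist by left continuity, and $\nu_k=\hat\nu$ for large $k$.

On $(\nu_k,\nu_{k+1}]$ we have $P-\hat P\ge2^{k-1}p$. Applying (17) at both endpoints gives

$$\nu_{k+1}-\nu_k\le C\sqrt{k+1}\,2^{-k/2}\varepsilon.$$

Summing over $k$ gives $\hat\nu-\nu_1\le C\varepsilon$. Therefore

$$M_p\ge\nu_1-\frac1p\int_{-B}^{\nu_1}P\ge\nu_1-\frac1p\int_{-B}^{\hat\nu}\hat P-\sqrt2\,\varepsilon\ge\hat M_p-C\varepsilon.$$

Since (17) is symmetric in $P$ and $\hat P$, the same argument gives the reverse inequality. $\square$
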